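# ON A DIRECT PROOF OF SHAO'S NECESSARY OPTIMALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Shao (1999), a weak maximum principle for control problems with differentiable Lipschitz dynamics, closed initial and control sets, a Lipschitz cost and finitely many Lipschitz functional inequality constraints. The proof consists of one Gronwall estimate, one separation of convex cones and one integration by parts. It needs neither an integrable bound on the control sets nor continuity of the derivative of the dynamics. We also recover Shao's necessary conditions for trilevel problems with such data and locally Lipschitz value functions.

*Key Words and Phrases:* trilevel dynamic optimization, weak maximum principle, generalized gradients, tangent cones, separation.

## 1. Introduction

In the trilevel dynamic optimization problem $(TDOP)$ of Shao (1999), three players choose controls $u$, $v$, $w$ in this order. The states satisfy

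$$
\begin{aligned}
\dot x&=\phi(t,x,u,v,w), & x(0)&\in C_1, & u(t)&\in U_1(t),\\
\dot y&=\varphi(t,y,u,v), & y(0)&\in C_2, & v(t)&\in U_2(t),\\
\dot z&=\psi(t,z,u,v,w), & z(0)&\in C_3, & w(t)&\in U_3(t).
\end{aligned}\tag{1.1}
$$

The second and third players respond optimally to the earlier choices. Their costs are $\int_0^1G_1\,dt+g_1(y(1))$ and $\int_0^1G_2\,dt+g_2(z(1))$, with infimal values $V_1(u)$ and $V_2(u,v)$. The first player therefore solves

$$
\begin{array}{lll}
P: & \text{Minimize} & \int_0^1F(t,x,u,v,w)\,dt+f(x(1))\\[2pt]
& \text{subject to} & (1.1),\\[2pt]
&& \int_0^1G_1(t,y,u,v)\,dt+g_1(y(1))-V_1(u)\le0,\\[2pt]
&& \int_0^1G_2(t,z,u,v,w)\,dt+g_2(z(1))-V_2(u,v)\le0 .
\end{array}
$$

Ye (1995, 1997) used this reformulation for bilevel problems; see Mehlitz and Wachsmuth (2019) for a survey. Shao's main result, Theorem 2.1 below, gives necessary conditions for problems whose constraints contain Lipschitz functionals of the whole control, such as $V_1$ and $V_2$.

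The only proof of that theorem known to us is the original one, which follows a method of Clarke (1983). It applies Ekeland's principle, penalizes three constraints exactly, computes the generalized gradient of the penalized functional, uses the du Bois-Reymond lemma, and passes to the limit in a family of approximate multipliers. One could instead start from the abstract multiplier rule in Clarke (1983, Theorem 6.1.1). That rule itself rests on Ekeland's principle, and one would still need a chain rule for the control-to-state map, the generalized gradient of an integral functional, and the normal cone to the set of controls in $L^1$.

Our proof uses none of these tools. Since there is no terminal equality constraint, every tangent solution of the linearized system is realized by actual trajectories. We separate these solutions from the epigraphs of the generalized directional derivatives, treating the arguments of the integrand, the terminal cost and the control functional as independent variables. The coefficients of the separating functional are then already the required multipliers and subgradients, so no sum rule, maximum rule or chain rule is needed.

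The strategy of linearizing and separating is classical. It goes back to Dubovitskii and Milyutin (1965), Neustadt (1966) and Pshenichnyi (1971), and Motta and Rampazzo (2023) give a recent exposition. The closest uses we know are Páles and Zeidan (1994), for abstract problems with Lipschitz data, and Frankowska and Osmolovskii (2018), for variations tangent to a closed control set. Our contribution is to carry it out for Shao's problem, directly from the definitions.

The complete proof of the main theorem is in Section 4. Sections 3 and 5 treat the application to $(TDOP)$ and are not needed for it. Shao's sufficient conditions are not discussed.

## 2. Nonsmooth Optimal Control Problem

For $x\in AC([0,1],R^m)$ and $u\in L^1([0,1],R^n)$, put

$$
J_i(x,u):=\int_0^1L_i(t,x(t),u(t))\,dt+h_i(x(1))-\Lambda_i(u)\qquad(i=0,\dots,k),
$$

where $\Lambda_i:L^1\to R\cup\{\pm\infty\}$ and $\Lambda_0:=0$. The problem is

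$$
\begin{array}{lll}
(NOCP): & \text{Minimize} & J_0(x,u)\\
& \text{subject to} & \dot x=\Phi(t,x,u)\ \text{ and }\ u(t)\in U(t)\ \text{ a.e.},\quad x(0)\in C,\\
&& J_i(x,u)\le0\quad(i=1,\dots,k).
\end{array}
$$

A pair is *admissible* if it satisfies these constraints and makes all the integrands integrable. Local minimality among admissible pairs refers to the norm $\|x\|_{L^\infty}+\|u\|_{L^1}$.

We use the notions of Clarke (1983). For $f$ Lipschitz near a point $a$ of a Banach space,

$$
f^\circ(a;e):=\limsup_{a'\to a,\ s\downarrow0}\frac{f(a'+se)-f(a')}{s},\qquad
\partial f(a):=\{\ell:\ \langle\ell,e\rangle\le f^\circ(a;e)\text{ for all }e\}.
$$

For a closed set $S\ni a$ with distance function $d_S$, the tangent cone is $T_S(a):=\{e:d_S^\circ(a;e)=0\}$, and the normal cone $N_S(a)$ is its polar.

### 2.1. Necessary conditions

Fix an admissible pair $(x_*,u_*)$, and write $[t]$ for $(t,x_*(t),u_*(t))$. We assume the following for some $\epsilon,\kappa>0$. Here $B$ is the closed unit ball of $R^m$, and $\Omega(t):=(x_*(t)+\epsilon B)\times R^n$ carries the norm $|x|+|u|$.

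**(A1)** $C$ is closed.

**(A2)** $U$ has closed values and an $\mathcal L\times\mathcal B$ measurable graph.

**(A3)** $\Phi$ is measurable in $t$. For a.e. $t$, it is $\kappa$-Lipschitz on $\Omega(t)$ and differentiable at $(x_*(t),u_*(t))$.

**(A4)** Each $L_i$ is measurable in $t$ and, for a.e. $t$, $\kappa$-Lipschitz on $\Omega(t)$.

**(A5)** Each $h_i$ is $\kappa$-Lipschitz on $x_*(1)+\epsilon B$.

**(A6)** Each $\Lambda_i$ is finite and $\kappa$-Lipschitz on $\{u:\|u-u_*\|_{L^1}\le\epsilon\}$.

Let $I_*:=\{i\ge1:J_i(x_*,u_*)=0\}$ and $T(t):=T_{U(t)}(u_*(t))$. Let $K$ be the set of $(\xi,\eta)\in AC\times L^1$ such that

$$
\dot\xi=\Phi_x[t]\xi+\Phi_u[t]\eta\ \text{ and }\ \eta(t)\in T(t)\ \text{ a.e.},\qquad \xi(0)\in T_C(x_*(0)).
$$

Write $L_i^\circ(t;\cdot)$ for the generalized directional derivative of $L_i(t,\cdot,\cdot)$ at $(x_*(t),u_*(t))$, and put

$$
q_i(\xi,\eta):=\int_0^1L_i^\circ(t;\xi(t),\eta(t))\,dt+h_i^\circ(x_*(1);\xi(1))+(-\Lambda_i)^\circ(u_*;\eta).
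$$

**THEOREM 2.1.** *Suppose that (A1)–(A6) hold at a local minimizer $(x_*,u_*)$ of $(NOCP)$. Then there are $\lambda_0,\dots,\lambda_k\ge0$ with sum $1$, $p\in AC([0,1],R^m)$ and $\zeta\in L^\infty([0,1],R^n)$ satisfying*

$$
(-\dot p(t),\zeta(t))\in\nabla_{(x,u)}\langle p(t),\Phi[t]\rangle-\sum_{i=0}^k\lambda_i\partial_{(x,u)}L_i[t]\quad a.e.,\tag{2.1}
$$

$$
\zeta=\zeta_1+\zeta_2,\qquad-\zeta_1\in\sum_{i=0}^k\lambda_i\partial\Lambda_i(u_*),\qquad\zeta_2(t)\in N_{U(t)}(u_*(t))\quad a.e.,\tag{2.2}
$$

$$
p(0)\in N_C(x_*(0)),\qquad-p(1)\in\sum_{i=0}^k\lambda_i\partial h_i(x_*(1)),\tag{2.3}
$$

$$
\lambda_iJ_i(x_*,u_*)=0\qquad(i=1,\dots,k).\tag{2.4}
$$

*Every such system of multipliers has $\lambda_0>0$, provided that*

$$
\text{some }(\xi,\eta)\in K\text{ satisfies }q_i(\xi,\eta)<0\text{ for all }i\in I_*.\tag{2.5}
$$

**REMARK.** (i) Shao assumes in addition that $U$ is integrably bounded and that $\Phi(t,\cdot,\cdot)$ is continuously differentiable. Our (2.5) is the constraint qualification (2.5)–(2.6) of that paper.

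(ii) In Shao (1999), the sums in (2.1) and (2.3) are printed as starting at $i=1$. Read literally, (2.1)–(2.4) would then hold trivially with $\lambda_0=1$, $p=0$, $\zeta=0$. Formulas (4.1), (4.5), (5.15) and (5.16) there show that the statement above is the intended one.

### 2.2. Standard facts

We use the following basic properties (Clarke (1983), Sections 2.1, 2.3 and 2.4). The function $f^\circ(a;\cdot)$ is sublinear and inherits the Lipschitz constant of $f$. The set $\partial f(a)$ is nonempty, and $\partial(-f)(a)=-\partial f(a)$. The cone $T_S(a)$ is closed and convex, and $d_S(a+se)=o(s)$ as $s\downarrow0$ for $e\in T_S(a)$. In particular, $K$ is a convex cone.

We also use measurable selection (Aubin and Frankowska (1990), Theorem 8.1.4 and Corollary 8.2.13):

**(S)** *Let $S(t)\subset R^n$ be nonempty closed sets with $\mathcal L\times\mathcal B$ measurable graph, and let $g$ be measurable. Then $d_{S(t)}(g(t))$ is measurable, and a nearest point of $S(t)$ to $g(t)$ can be chosen measurably.*

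The functions $L_i^\circ(t;e)$ and $d_{U(t)}^\circ(u_*(t);e)$ are measurable in $t$, because the upper limits defining them may be taken over rational $s$ and rational increments $a'-a$. Being continuous in $e$, they are jointly measurable. Hence $q_i$ is well defined, and (S) applies to $T(t)$ as well as to $U(t)$. The matrices $\Phi_x[t]$ and $\Phi_u[t]$ are measurable and bounded by $\kappa$.

## 3. Optimality Conditions for (TDOP)

Problem $P$ is the case $k=2$ of $(NOCP)$ with state $\tilde x=(x,y,z)$, control $\tilde u=(u,v,w)$ and data

$$
\begin{gathered}
\Phi=(\phi,\varphi,\psi),\qquad C=C_1\times C_2\times C_3,\qquad U=U_1\times U_2\times U_3,\\
(L_0,L_1,L_2)=(F,G_1,G_2),\qquad(h_0,h_1,h_2)=(f,g_1,g_2),\qquad(\Lambda_1,\Lambda_2)=(V_1,V_2).
\end{gathered}
$$

Thus Theorem 2.1 applies to it. However, Theorem 4.1 of Shao (1999) is stated with $\partial(\sum\lambda_iL_i)$, which can be smaller than $\sum\lambda_i\partial L_i$. To obtain that form too, we prove the following supplement in Section 5.

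**PROPOSITION 3.1.** *Under the hypotheses of Theorem 2.1, the multipliers can be chosen so that, in addition,*

$$
(-\dot p(t),\zeta(t))\in\nabla_{(x,u)}\langle p(t),\Phi[t]\rangle-\partial_{(x,u)}\Big(\sum_{i=0}^k\lambda_iL_i\Big)[t]\quad a.e.\tag{3.1}
$$

**COROLLARY 3.2.** *Let $(\tilde x_*,\tilde u_*)$ be a local minimizer of $P$ at which the above data satisfy (A1)–(A6). Then there are $\lambda_0,\lambda_1,\lambda_2\ge0$ with sum $1$, $p\in AC$ and $\zeta=\zeta_1+\zeta_2\in L^\infty$ such that (3.1) holds in the variables $(\tilde x,\tilde u)$ and*

$$
\begin{aligned}
-\zeta_1&\in\lambda_1\big(\partial V_1(u_*)\times\{(0,0)\}\big)+\lambda_2\big(\partial V_2(u_*,v_*)\times\{0\}\big),\\
\zeta_2(t)&\in N_{U_1(t)}(u_*(t))\times N_{U_2(t)}(v_*(t))\times N_{U_3(t)}(w_*(t))\quad a.e.,\\
p(0)&\in N_{C_1}(x_*(0))\times N_{C_2}(y_*(0))\times N_{C_3}(z_*(0)),\\
-p(1)&\in\lambda_0\partial f(x_*(1))\times\lambda_1\partial g_1(y_*(1))\times\lambda_2\partial g_2(z_*(1)).
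\end{aligned}
$$

*Condition (2.5) implies $\lambda_0>0$. If $F,G_1,G_2$ are convex in $(\tilde x,\tilde u)$, then (3.1) also holds separately in each of $x,y,z,u,v,w$, with partial subdifferentials.*

**PROOF.** Write (2.2) and (2.3) in components. The normal cone to a product is the product of the normal cones (Clarke (1983), corollary to Theorem 2.4.5). By definition, a generalized gradient has zero components in variables on which the function does not depend. For a convex function, $\partial$ is the usual subdifferential, and each block of a subgradient is a partial subgradient. $\square$

## 4. Proof of Theorem 2.1

Put $I:=\{0\}\cup I_*$ and, for small $s>0$,

$$
D_i^s(\xi,\eta):=\frac{J_i(x_*+s\xi,u_*+s\eta)-J_i(x_*,u_*)}{s}.
$$

Optimality is used only in the first of the two lemmas below.

**LEMMA 4.1.** *Under the hypotheses of Theorem 2.1, every $(\xi,\eta)\in K$ satisfies*

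$$
0\le\liminf_{s\downarrow0}\max_{i\in I}D_i^s(\xi,\eta)\le\max_{i\in I}q_i(\xi,\eta).
$$

**PROOF.** After composing $\Phi$ with the projection of $x$ onto $x_*(t)+\frac\epsilon2B$, we may assume that $\Phi(t,\cdot,\cdot)$ is $\kappa$-Lipschitz everywhere. This does not change the problem near $(x_*,u_*)$. Since $\Phi[\cdot]=\dot x_*$ is integrable, the state equation now has a solution on $[0,1]$ for every initial point and every $L^1$ control.

Put $(\bar x_s,\bar u_s):=(x_*+s\xi,u_*+s\eta)$. By (S), choose measurably a nearest point $u_s(t)$ of $U(t)$ to $\bar u_s(t)$. Consider the two errors

$$
|u_s(t)-\bar u_s(t)|=d_{U(t)}(u_*(t)+s\eta(t)),
$$

$$
\rho_s(t):=|\Phi(t,\bar x_s,\bar u_s)-\dot{\bar x}_s|=\big|\Phi(t,\bar x_s,\bar u_s)-\Phi[t]-s\Phi_x[t]\xi-s\Phi_u[t]\eta\big|.
$$

Both are $o(s)$ for a.e. $t$, by tangency and differentiability respectively. They are bounded by $s|\eta|$ and $2\kappa s(|\xi|+|\eta|)$. By dominated convergence, both are $o(s)$ in $L^1$.

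Let $x_s$ be the trajectory of $u_s$ starting at a nearest point of $C$ to $\bar x_s(0)$. Since $\xi(0)$ is tangent to $C$, Gronwall's inequality gives

$$
\|x_s-\bar x_s\|_{L^\infty}\le e^\kappa\big(d_C(\bar x_s(0))+\kappa\|u_s-\bar u_s\|_{L^1}+\|\rho_s\|_{L^1}\big)=o(s).
$$

By (A4)–(A6), each $J_i$ is well defined and Lipschitz near $(x_*,u_*)$. Hence

$$
J_i(x_s,u_s)-J_i(x_*,u_*)=sD_i^s(\xi,\eta)+o(s),
$$

and the inactive constraints hold at $(x_s,u_s)$ for small $s$. For such $s$ the left side cannot be negative for all $i\in I$, since $(x_s,u_s)$ would then be a nearby admissible pair of lower cost. This proves the first inequality.

The difference quotients of $L_i$ are bounded by $\kappa(|\xi|+|\eta|)$. Fatou's lemma and the definition of $f^\circ$ therefore give $\limsup_{s\downarrow0}D_i^s(\xi,\eta)\le q_i(\xi,\eta)$, which proves the second. $\square$

**LEMMA 4.2.** *Assume (A1)–(A3). Let $(L_i,h_i,\Lambda_i)_{i\in I}$ be any nonempty finite family satisfying (A4)–(A6), with $\max_{i\in I}q_i\ge0$ on $K$. Then (2.1)–(2.3), with sums over $I$, hold for some $p\in AC$, $\zeta\in L^\infty$ and $\lambda_i\ge0$ with $\sum_{i\in I}\lambda_i=1$.*

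**PROOF.** *Separation.* On $X:=L^1([0,1],R^{m+n})\times R^m\times L^1([0,1],R^n)$, define the continuous sublinear functions

$$
Q_i(g,c,\eta):=\int_0^1L_i^\circ(t;g(t))\,dt+h_i^\circ(x_*(1);c)+(-\Lambda_i)^\circ(u_*;\eta).
$$

Then $q_i=Q_i\circ j$, where $j(\xi,\eta):=((\xi,\eta),\xi(1),\eta)$. By hypothesis, the convex cones

$$
\{(e_i,r_i)_{i\in I}:\ Q_i(e_i)<r_i\text{ for all }i\}\qquad\text{and}\qquad\{(j(\xi,\eta),0)_{i\in I}:\ (\xi,\eta)\in K\}
$$

in $(X\times R)^I$ are disjoint. The first is open. By the Hahn–Banach theorem, some continuous linear functional $\sum_i(\ell_i(e_i)-\lambda_ir_i)$ is negative on the first and nonnegative on the second.

Taking all $e_i=0$ and arbitrary $r_i>0$ shows that the $\lambda_i$ are nonnegative and not all zero. Scale the functional so that their sum is $1$. Taking all but one $e_i$ zero and letting each $r_i\downarrow Q_i(e_i)$ gives the first of the inequalities

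$$
\ell_i\le\lambda_iQ_i\ \text{ on }X,\qquad\sum_{i\in I}\ell_i\circ j\ge0\ \text{ on }K.\tag{4.1}
$$

The other is nonnegativity on the second cone.

*The subgradients.* Since $(L^1)^*=L^\infty$, we can write

$$
\ell_i(g,c,\eta)=\int_0^1\langle(\alpha_i,\beta_i),g\rangle\,dt+\langle\gamma_i,c\rangle+\int_0^1\langle\delta_i,\eta\rangle\,dt
$$

with $\alpha_i,\beta_i,\delta_i\in L^\infty$ and $\gamma_i\in R^m$. Testing $\ell_i\le\lambda_iQ_i$ on each factor of $X$ gives

$$
(\alpha_i,\beta_i)(t)\in\lambda_i\partial_{(x,u)}L_i[t]\ \text{ a.e.},\qquad\gamma_i\in\lambda_i\partial h_i(x_*(1)),\qquad-\delta_i\in\lambda_i\partial\Lambda_i(u_*).\tag{4.2}
$$

Indeed, the last two follow from the definition of $\partial$ and from $\partial(-\Lambda_i)=-\partial\Lambda_i$. For the first, let $g$ equal a rational vector $e$ on an arbitrary measurable set and $0$ elsewhere. This yields $\langle(\alpha_i,\beta_i)(t),e\rangle\le\lambda_iL_i^\circ(t;e)$ for a.e. $t$. One null set serves for all rational $e$, and continuity extends the inequality to all $e$.

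*The adjoint arc.* Put $(\alpha,\beta,\gamma,\zeta_1):=\sum_i(\alpha_i,\beta_i,\gamma_i,\delta_i)$, and define $p\in AC$ and $\zeta,\zeta_2\in L^\infty$ by

$$
-\dot p=\Phi_x[t]^\top p-\alpha,\qquad p(1)=-\gamma,\qquad\zeta=\Phi_u[t]^\top p-\beta,\qquad\zeta_2=\zeta-\zeta_1.\tag{4.3}
$$

By (4.2), only the two normal cone conditions remain to be checked. For $(\xi,\eta)\in K$ we have $\frac d{dt}\langle p,\xi\rangle=\langle\alpha,\xi\rangle+\langle\beta+\zeta,\eta\rangle$, so

$$
\int_0^1\big(\langle\alpha,\xi\rangle+\langle\beta+\zeta_1,\eta\rangle\big)dt+\langle\gamma,\xi(1)\rangle=-\langle p(0),\xi(0)\rangle-\int_0^1\langle\zeta_2,\eta\rangle\,dt.\tag{4.4}
$$

The left side equals $\sum_i\ell_i(j(\xi,\eta))$, which is nonnegative by (4.1). Moreover, the point $\xi(0)\in T_C(x_*(0))$ and the integrable selection $\eta$ of $T$ may be chosen freely.

Taking $\eta=0$ gives $p(0)\in N_C(x_*(0))$. Next take $\xi(0)=0$, and let $\eta(t)$ be the nearest point of $T(t)$ to $\zeta_2(t)$, which is measurable by (S). Since $T(t)$ is a closed convex cone,

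$$
\langle\zeta_2(t),\eta(t)\rangle=|\eta(t)|^2,\qquad\zeta_2(t)-\eta(t)\in N_{U(t)}(u_*(t)).
$$

In particular $\eta\in L^\infty$, and (4.4) gives $\int_0^1|\eta|^2dt\le0$. Hence $\eta=0$ and $\zeta_2(t)\in N_{U(t)}(u_*(t))$ a.e. $\square$

**PROOF OF THEOREM 2.1.** Apply the two lemmas with $I=\{0\}\cup I_*$, and set $\lambda_i=0$ for $i\notin I$. This gives (2.1)–(2.4).

Now take any multipliers satisfying (2.1)–(2.4), and define $\alpha,\beta,\gamma$ by (4.3). Then (4.4) holds on $K$. By (2.1)–(2.3), its left side is at most $\sum_i\lambda_iq_i(\xi,\eta)$ and its right side is nonnegative. If $\lambda_0=0$, then (2.4) puts all the weight on $I_*$, so this sum is negative for the pair in (2.5). This contradiction shows that (2.5) implies $\lambda_0>0$. $\square$

## 5. Proof of Proposition 3.1

Let $I=\{0\}\cup I_*$, and let $\Sigma$ be the unit simplex of $R^I$. For $\lambda\in\Sigma$, form $q_\lambda$ in the same way as $q_i$, but from the single triple $\sum_i\lambda_i(L_i,h_i,\Lambda_i)$.

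It suffices to find $\lambda$ with $q_\lambda\ge0$ on $K$. Lemma 4.2, applied to that one triple, then gives (3.1). The sum rule for Lipschitz functions, $\partial(\sum\lambda_if_i)\subset\sum\lambda_i\partial f_i$ (Clarke (1983), Section 2.3), gives (2.1)–(2.3). Setting $\lambda_i=0$ for $i\notin I$ gives (2.4).

Suppose that no such $\lambda$ exists. For fixed $\omega\in K$, the function $\lambda\mapsto q_\lambda(\omega)$ is Lipschitz by (A4)–(A6). By scaling and compactness, there is a finite set $W\subset K$ such that every $\lambda\in\Sigma$ has some $\omega\in W$ with $q_\lambda(\omega)<-1$.

Let $Z\subset K$ be the countable set of finite sums of elements of $W$, with repetitions and the empty sum allowed. By a diagonal argument, there is a sequence $s\downarrow0$ along which the bounded vectors $(D_i^s(\sigma))_{i\in I}$ converge to a limit $D(\sigma)$ for every $\sigma\in Z$. Write $\mathbf 1=(1,\dots,1)$. There is a constant $M$ such that, for all $\sigma\in Z$, $\omega\in W$ and $\lambda\in\Sigma$,

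$$
\max_iD_i(\sigma)\ge0,\qquad|D(\sigma+\omega)-D(\sigma)+\mathbf 1|\le M,\qquad\langle\lambda,D(\sigma+\omega)-D(\sigma)\rangle\le q_\lambda(\omega).\tag{5.1}
$$

The first inequality is Lemma 4.1. The second holds because the $J_i$ are Lipschitz and $W$ is finite. The third follows from Fatou's lemma as in Lemma 4.1, with base point $(x_*,u_*)+s\sigma$.

We finish with the estimate used in the approachability theorem of Blackwell (1956). Start from $\sigma_0=0$. Given $\sigma_N$, put $b_N:=D(\sigma_N)+N\mathbf 1$, and let $b_N^+$ be its componentwise positive part. Choose $\lambda\in\Sigma$ of which $b_N^+$ is a nonnegative multiple. Choose $\omega\in W$ with $q_\lambda(\omega)<-1$, and set $\sigma_{N+1}:=\sigma_N+\omega$.

By (5.1), the increment $d:=b_{N+1}-b_N$ satisfies $|d|\le M$ and $\langle b_N^+,d\rangle\le0$. Since $b_{N+1}\le b_N^++d$ componentwise,

$$
|b_{N+1}^+|^2\le|b_N^++d|^2\le|b_N^+|^2+M^2.
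$$

As $b_0=0$, this gives $|b_N^+|\le M\sqrt N$. But by (5.1), some component of $b_N$ is at least $N$. This is a contradiction for $N>M^2$. $\square$

## References

Aubin, J.-P. and Frankowska, H. (1990). *Set-Valued Analysis*, Birkhäuser, Boston.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs, *Pacific J. Math.*, **6**, 1–8.

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*, Wiley-Interscience, New York.

Dubovitskii, A. Ya. and Milyutin, A. A. (1965). Extremum problems in the presence of restrictions, *USSR Comput. Math. Math. Phys.*, **5**, No. 3, 1–80.

Frankowska, H. and Osmolovskii, N. P. (2018). Strong local minimizers in optimal control problems with state constraints: second-order necessary conditions, *SIAM J. Control Optim.*, **56**, 2353–2376.

Mehlitz, P. and Wachsmuth, G. (2019). Bilevel optimal control: existence results and stationarity conditions, arXiv:1906.08026.

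Motta, M. and Rampazzo, F. (2023). An abstract maximum principle for constrained minimum problems, arXiv:2310.09845.

Neustadt, L. W. (1966). An abstract variational theory with applications to a broad class of optimization problems. I, *SIAM J. Control*, **4**, 505–527.

Páles, Zs. and Zeidan, V. (1994). Nonsmooth optimum problems with constraints, *SIAM J. Control Optim.*, **32**, 1476–1502.

Pshenichnyi, B. N. (1971). *Necessary Conditions for an Extremum*, Marcel Dekker, New York.

Shao, Y.-H. (1999). On optimality conditions for trilevel dynamic optimization problems, *Bull. Inform. Cybernet.*, **31**, No. 2, 117–136.

Ye, J. J. (1995). Necessary conditions for bilevel dynamic optimization problems, *SIAM J. Control Optim.*, **33**, 1208–1223.

Ye, J. J. (1997). Optimal strategies for bilevel dynamic problems, *SIAM J. Control Optim.*, **35**, 512–531.
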